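# Near-Optimal Fairness Shields in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness shield overrides some decisions of a classifier so that every run of length $T$ is fair. Cano et al. (2025) compute the shield of least expected cost $\mathrm{OPT}$ in $O(T^4)$ time for demographic parity and $O(T^5)$ time for equal opportunity. We consider these two properties for two groups and a fixed, known distribution of i.i.d. inputs. We show that the polynomial dependence on $T$ disappears if a small loss in expected cost is accepted, while fairness still holds on every run.

For almost every distribution, we enforce demographic parity at cost $\mathrm{OPT}+\varepsilon$ with synthesis time $O(\log^4(T/\varepsilon))$. For almost every distribution, we enforce equal opportunity at cost $\mathrm{OPT}+O(\log T/\sqrt T)$ with synthesis time $O(\log^5T)$, or at cost $\mathrm{OPT}+\varepsilon$ with synthesis time $\tilde O(T^{3/2})$. For every distribution, we enforce either property at cost $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ with synthesis time polynomial in $\log T$ and $1/\varepsilon$. Each shield uses $O(1)$ further operations per input. The hidden constants depend on the distribution and the bias threshold.

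## 1 Introduction

A classifier that is fair on average can still produce an unfair sequence of decisions. Audits examine the sequence that actually occurred, which motivates fairness requirements over a bounded horizon (Alamdari et al. 2024). Cano et al. (2025) enforce such requirements with a *fairness shield*, which may overrule each recommendation of the classifier for a price. Their main theorem finds the cheapest shield by dynamic programming over all values of the counters that determine the bias. The table has order $T^4$ or $T^5$ entries, and their experiments use horizons of at most 100.

We show that almost none of this table is needed.

**Example 1 (Running example: loan desk).** A lender receives 30% of its applications from group $a$ and 70% from group $b$. Its classifier approves 60% of the first group and 30% of the second. After a million applications, the two approval rates must differ by at most $0.1$, whoever applied. Every override costs one unit. The exact table has on the order of $T^4=10^{24}$ entries, up to a constant factor.

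**Results.** Table 1 lists our bounds for demographic parity (DP) and equal opportunity (EqOpp). *Regularity* is an explicit condition that holds for almost all distributions (Def. 1). The notation $\tilde O$ hides powers of $\log(T/\varepsilon)$.

| Distributions | Expected cost | Synthesis, DP | Synthesis, EqOpp |
|---|---|---|---|
| all (Cano et al. 2025) | $\mathrm{OPT}$ | $O(T^4)$ | $O(T^5)$ |
| almost all | $\mathrm{OPT}+\varepsilon$ | $O(\log^4(T/\varepsilon))$ | $\tilde O(T^{3/2})$ |
| regular | $\mathrm{OPT}+O(\log T/\sqrt T)$ | $O(\log^4T)$ | $O(\log^5T)$ |
| regular | $\mathrm{OPT}+\varepsilon$ | $\tilde O(T)$ | $\tilde O(T^{3/2})$ |
| all | $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ | $\mathrm{poly}(\log T,1/\varepsilon)$ | $\mathrm{poly}(\log T,1/\varepsilon)$ |
| all | $\mathrm{OPT}+\varepsilon$ | $\tilde O(T^{3.5})$ | $\tilde O(T^4)$ |

*Table 1: Synthesis times for a fixed distribution and threshold. All shields are fair on every run.*

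The optimum can be of order $T$, so an additive error $\varepsilon$ is a demanding target. It does not allow even one unnecessary override in a typical run.

**Structure of the shields.** For regular distributions, our shields have an *opening*, a long *steering* phase governed by one threshold, and an *endgame*. Only the opening and the endgame are optimized, and each has logarithmic length. The opening matters because the shield must survive runs in which one group almost never appears. The endgame matters because the final rates are fractions with unknown denominators.

**Proof ideas.** First, we decide in constant time, for all states that we need, whether fairness can still be guaranteed. Second, we show that an optimal endgame is exponentially unlikely to keep passing up a cheap correction in one group while paying for an expensive one in the other. It follows that steering loses almost nothing against the optimal shield.

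## 2 Shielding Two Groups

**Shields.** Inputs $(g,r,c)$ are drawn independently from a known distribution $\theta$. Here $g\in\{a,b\}$ is the group, $r\in\{0,1\}$ is the recommendation, and $c$ belongs to a finite set of nonnegative costs. A shield decides on each input before seeing the next, and pays $c$ if it departs from $r$.

**Fairness.** The DP bias is the absolute difference of the two empirical acceptance rates, or $0$ if a rate is undefined. For EqOpp, each individual also has a binary label, revealed after the decision, and only individuals with label 1 are counted. In that case $\theta$ includes the labels.

A shield is *fair* if its bias at time $T$ is at most $\kappa$ on every run of positive probability. The least expected cost of a fair shield is $\mathrm{OPT}$. The *gap* of a fair shield is its expected cost minus $\mathrm{OPT}$.

**Conventions.** Throughout, $0<\kappa<1$, $T\ge2$, $0<\varepsilon\le1$ and $\Lambda=\log(T/\varepsilon)$. We set $p=4$ for DP and $p=5$ for EqOpp. Constants depend on $\theta$, the costs and $\kappa$, but not on $T$ or $\varepsilon$. Arithmetic operations have unit cost. *Synthesis time* counts all computation, before or during the run, beyond $O(1)$ operations per input.

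**Theorem 1 (Cano et al. 2025, for DP and EqOpp).** *A fair shield of gap $0$ can be synthesized in time $O(T^p)$.*

Their backward recursion also solves the last $L$ steps from any given state in time $O(L^p)$.

**Normal form.** Let $q(x)$ be the probability that input $x$ is counted. For DP, $q=1$. We replace uncounted individuals by *blanks*, which require no decision, and we charge $c/q(x)$ for overriding a counted individual. Inputs with $q(x)=0$ are never overridden.

This leaves the Bellman recursion unchanged. If $v_y$ is the value after a counted decision $y$, and $v$ the value after a blank, then
$$\min_y\big[c\,\mathbf 1\{y\ne r\}+qv_y+(1-q)v\big]=q\min_y\big[\tfrac cq\mathbf 1\{y\ne r\}+v_y\big]+(1-q)v .$$
A strategy in normal form gives a shield of the same expected cost, which treats each individual as if counted.

EqOpp without blanks is DP, so we assume that blanks occur under EqOpp. Any prefix can then be completed by blanks. Hence *EqOpp requires fairness at all times*.

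To *help* is to reject a member of $a$ or to accept a member of $b$. To *decline* is to do the opposite. A *state* consists of the time $t$, the counts $n_g$, and the numbers $h_g$ of helped individuals. Put
$$S=\frac{h_a}{n_a}+\frac{h_b}{n_b}-(1-\kappa),\qquad Z=tS,\qquad \bar Z=2\kappa t-Z .$$
A state with positive counts is fair exactly when $0\le S\le2\kappa$, that is, when $Z,\bar Z\ge0$. If a count is zero, we set $S=\kappa$.

The *type* $x$ of a counted individual consists of its group $g(x)$ and the number $u(x)$, the cost of helping minus the cost of declining. Up to a term that no shield affects, the total cost is $\sum_iu_iy_i$, where $y_i=1$ means helping. Let $\omega(x)>0$ be the probability of type $x$, and let $\nu_g$ be the total probability of the types of group $g$. We assume $\nu_a,\nu_b>0$, since otherwise every run is fair.

**Prices.** The *price* of a type and the *drift* of a set $Q$ of types are
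$$\lambda(x)=\nu_{g(x)}u(x),\qquad \delta(Q)=\sum_{x\in Q}\frac{\omega(x)}{\nu_{g(x)}}-(1-\kappa).$$
If exactly the types in $Q$ are helped, then $S$ tends to $\delta(Q)$.

Exchanging the names of the groups exchanges helping and declining. The new value of $\delta(\{u\le0\})$ is then the old value of $2\kappa-\delta(\{u<0\})$. We may therefore assume $\delta(\{u<0\})<2\kappa$.

Let $\lambda^*$ be the least nonnegative number with $\delta(\{\lambda\le\lambda^*\})>0$, and put
$$A=\{\lambda<\lambda^*\},\qquad B=\{\lambda=\lambda^*\}.$$
Then $\delta(A\cup B)>0$ and $\delta(A)<2\kappa$. If $\lambda^*>0$, then $\delta(A)\le0$.

**Definition 1 (Regular distributions).** The distribution $\theta$ is *regular* if $\lambda^*=0$, or if all of the following hold: $\delta(A)<0$, the set $B$ is a single type $x^*$, and $A$ contains a type from the group other than $g(x^*)$.

For a fixed cost set, Lebesgue-almost every $\theta$ is regular. Under full support the last condition is automatic. Failure of either other condition imposes one of finitely many nontrivial polynomial equations on $\theta$.

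**Example 2 (Continuation of Ex. 1).** Following the classifier has drift $-0.2$. Overriding an approval in $a$ has price $0.3$, and overriding a refusal in $b$ has price $0.7$. The first option can raise the drift to $0.4$, so it is $x^*$ and the instance is regular.

More generally, consider DP with unit costs and approval probabilities $\alpha_a,\alpha_b\in(0,1)$. The instance is regular unless $|\alpha_a-\alpha_b|=\kappa$, or $|\alpha_a-\alpha_b|>\kappa$ and $\nu_a=\nu_b$.

**Theorem 2 (Regular distributions).** *Let the property be DP or EqOpp, and let $\theta$ be regular. Fair deterministic shields can be synthesized with:*

- *(a) gap at most $\varepsilon$ in time $O(\Lambda^p)$, if $\lambda^*=0$;*
- *(b) gap $O(\log T/\sqrt T)$ in time $O(\log^pT)$;*
- *(c) gap at most $\varepsilon$ in time $O(T^{p/2-1}\Lambda^{3p/2-1})$;*
- *(d) gap at most $\varepsilon$ in time $O(\Lambda^4)$, if the property is DP and $\theta$ lies outside a further null set that does not depend on $T$ or $\varepsilon$.*

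**Theorem 3 (Arbitrary distributions).** *Let the property be DP or EqOpp. For every $\theta$, fair deterministic shields can be synthesized with:*

- *(a) gap at most $\varepsilon$ in time $O(T^{(p+3)/2}\Lambda^{(p-3)/2})$;*
- *(b) gap at most $\varepsilon\,\mathrm{OPT}+\varepsilon$ in time $O(\Lambda^p+\varepsilon^{-5p})$.*

The next two sections give the algorithms and the supporting lemmas. The proofs are in App. A.

## 3 Algorithm for Regular Distributions

### 3.1 Recognizing Winning States

A state is *winning* if some strategy meets the fairness requirement on all of its continuations. Let $M=\lceil1/\kappa\rceil$ and $\xi=\kappa^2/4$. Under DP, a state is *tame* if $n_a,n_b\ge M$ or $t\le\xi T$. Under EqOpp, all states are tame.

**Lemma 4 (Winning states).** *Let $T$ exceed a suitable constant.*

1. *Whether a tame state is winning can be decided in $O(1)$ operations. Every tame winning state has a winning strategy that uses $O(1)$ operations per step.*
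2. *A fair state with $n_a,n_b\ge M$ is winning. Under DP, a state with $n_a,n_b\ge M$ is also winning if $t\le\kappa T$ or $-\kappa(T-t)/T\le S<0$.*
3. *Under DP there is a set of "viable" pairs $(n,h)$ such that a state with $t\le\xi T$ is winning exactly when $(n_a,h_a)$ and $(n_b,h_b)$ are viable. All pairs with $n\ge M$ are viable, and the remaining viable pairs can be listed in $O(1)$ operations. Every viable pair has a viable successor $(n+1,h)$ or $(n+1,h+1)$.*

### 3.2 Steering

We choose constants in the following order: $C_0$ large, $\eta$ small, and then $C_1,C_2,C_3$ large. Set
$$\ell=\lceil C_3\Lambda\rceil,\qquad \mu=2C_0\ell,\qquad L=\lceil C_1\ell\rceil,\qquad t_1=T-L .$$
If $T<C_2L$, Theorem 1 takes time $O(\Lambda^p)$ and we use it. So assume $T\ge C_2L$.

We write $\mathrm{negl}$ for any *negligible* quantity, meaning one of size $T^{O(1)}e^{-\Omega(\ell)}$ with constants independent of $C_3$. Choosing $C_3$ last makes the total of these terms at most $\varepsilon/T$.

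A sequence of inputs is *typical* if every set $Q$ of types occurs between $(\omega(Q)-\eta)w$ and $(\omega(Q)+\eta)w$ times in every window of $w\ge\ell$ steps. By Hoeffding's inequality (1963), a sum of $w$ independent $[0,1]$-valued variables deviates from its mean by more than $r$ with probability at most $2e^{-2r^2/w}$. Atypical sequences therefore have negligible probability.

A state is *$\eta$-balanced* if $|n_g/t-\nu_g|\le\eta$ for both groups. On typical inputs, all states from time $\ell$ on are $\eta$-balanced and have $n_a,n_b\ge M$.

Let $\gamma$ be half the minimum of $\delta(A\cup B)$, of $2\kappa-\delta(A)$, and, when $\delta(A)<0$, of $-\delta(A)$. We take $C_0\ge\max\{1,\gamma\}$.

**Lemma 5 (Drift).** *Consider a stretch of $2\eta$-balanced states with $|h_g|\le5n_g$.*

- *(D1) One step, or a unit change of one $h_g$, changes $Z$ and $\bar Z$ by at most $C_0$.*
- *(D2) Suppose that all but $k$ individuals of $A\cup B$ are helped in a typical window of $w\ge\ell$ steps. Then $Z$ rises by at least $\gamma w-C_0k$.*
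- *(D3) Suppose instead that at most $k$ individuals outside $A$ are helped in such a window. Then $\bar Z$ rises by at least $\gamma w-C_0k$. If $\delta(A)<0$, then $Z$ falls by at least that amount.*

The *steering rule* helps every type in $A$, helps the types in $B$ when the current $Z$ is below $4\mu$, and declines otherwise.

**Lemma 6 (Steering).** *Let the inputs be typical, and let the steering rule be used from a time $t_0\ge4\mu/\kappa$ on. Let $f$ be $4\mu-Z$ or $4\mu-\bar Z$. If $\delta(A)<0$, it may also be $Z-4\mu$. Then for $t\ge t_0$,*
$$f_t\le\max\{0,\ f_{t_0}-\gamma(t-t_0)\}+\mu .$$

### 3.3 The Endgame

In this subsection $\theta$ is regular and $\lambda^*>0$. The normal form is symmetric in the two groups, so we keep the meaning of helping and call $a$ the group of $x^*$. Put $u^*=u(x^*)$ and $\sigma=\nu_a/\nu_b$.

Let $x^-$ be the most expensive type of group $b$ in $A$, and $x^+$ the cheapest one outside $A$. The first exists by regularity and the second because $\delta(A)<0$. Put $u^\pm=u(x^\pm)$ and $\psi(d)=\max\{u^-d,u^+d\}$.

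Fix $\eta$-balanced counts at time $t_1$. Every continuation is then $2\eta$-balanced. Let $V(h_a,h_b)$ be the least expectation of $\sum u_iy_i$ over the last $L$ steps, subject only to $Z\ge0$ on every continuation. This constraint applies at time $T$ for DP, and at all times from $t_1$ on for EqOpp. If it cannot be met, $V=\infty$. We allow all integers with $|h_a|\le5n_a$ and $0\le h_b\le n_b$.

Call a state at time $t_1$ *central* if $|Z-4\mu|\le\mu$. At actual states, $V$ is a lower bound on the true optimal value. At central ones the two are equal, because by (D1) $\bar Z$ cannot become negative within $L$ steps.

**Lemma 7 (Few mispriced decisions).** *Let $\pi$ attain a finite value of $V$, and let $x$ be a type. Except with negligible probability, both statements hold:*

- *(+) Before $\pi$ first helps type $x$, it helps at most $2\ell$ members of the other group with price above $\lambda(x)$.*
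- *(−) Before $\pi$ first declines type $x$, it declines at most $2\ell$ members of the other group with price below $\lambda(x)$.*

*If the first such decision never occurs, the statement refers to the whole endgame.*

**Lemma 8 (Central states are best up to compensation).** *Let $(h_a',h_b')$ be central with $|h_a'|\le n_a$. For every $(h_a,h_b)$ with $|h_a|\le n_a$,*
$$V(h_a',h_b')\le V(h_a,h_b)+u^*(h_a-h_a')+\psi(h_b-h_b')+\mathrm{negl}.$$

The compensation on the right is no more than another shield must have paid to reach $(h_a,h_b)$ instead of the state that steering reaches.

### 3.4 The Opening

An *opening* is a strategy for the first $L$ steps that visits only winning states.

**Definition 2 (Three-phase shields).** The shield associated with an opening acts as follows.

1. It plays the opening until time $L$.
2. It steers until time $t_1$, or until time $T$ if $\lambda^*=0$. If steering would lead to a state that is not both tame and winning, a *guard* fires. The shield then follows the strategy of Lemma 4 for the rest of the run.
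3. If $\lambda^*>0$ and the guard has not fired, it solves the last $L$ steps exactly from its current state.

Such a shield visits only winning states, so it is fair on every run. Its last two phases have synthesis time $O(L^p)$. It remains to choose the opening.

A winning state at time $L$ is *good* if the property is DP, or if $Z,\bar Z\ge3\mu$. We define a terminal cost $G$ on states at time $L$. If $\lambda^*=0$, let $G_0=0$.

If $\lambda^*>0$, let $n_a',n_b'$ be the random counts at time $t_1$. Let $h_b'$ be $h_b$ plus the number of members of $b$ with type in $A$ who arrive in steps $L+1,\dots,t_1$. Set
$$H=\Big\lceil n_a'\Big(1-\kappa+\frac{4\mu}{t_1}-\frac{h_b'}{n_b'}\Big)\Big\rceil,\qquad G_0=-u^*h_a+\mathbb E\big[u^*H+V(H,h_b')\big].$$
The integrand is taken to be $0$ when the counts $n'$ are not $\eta$-balanced. Otherwise $(H,h_b')$ is central and $|H|\le n_a'$. Its value $V$ is finite, since helping everyone keeps $Z\ge0$.

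Let $G=G_0$ on good states and $G=G_0+C_4T$ on the others, for a large constant $C_4$. For an opening $o$, put $J(o)=\mathbb E[\sum_{i\le L}u_iy_i+G]$.

**Lemma 9 (Reduction to the opening).** *For regular $\theta$, the three-phase shield with opening $o$ has gap at most $J(o)-\min_{o'}J(o')+\mathrm{negl}$.*

Given $G$, Lemma 4 and backward induction minimize $J$ in time $O(L^p)$. The next lemma shows that $G_0$ is nearly linear.

**Lemma 10 (Slope).** *Let $\theta$ be regular with $\lambda^*>0$. Increasing $h_b$ by one, with the rest of the state fixed, changes $G_0$ by $-\sigma u^*+O(T^{-1/2}+L/T)$.*

Theorem 2(b) uses this linear approximation, and Theorem 2(c) evaluates $G_0$ by summation. For Theorem 2(d), we show that the approximation generically changes no decision of the DP opening.

## 4 Algorithms for Arbitrary Distributions

**Additive error.** The counts $n_g$ do not depend on the shield and stay near their means. We run the exact recursion only on those counts. Lemma 4 supplies the boundary condition and a safe continuation when the counts stray. This gives Theorem 3(a).

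**Relative error.** If $\lambda^*=0$, the distribution is regular. If $\lambda^*>0$, we show that $\mathrm{OPT}=\Omega(\sqrt T)$ and that guarded steering has vanishing relative error. Under DP with a classifier exactly at the threshold, steering has to be postponed until shortly before the horizon. This gives Theorem 3(b).

## 5 Related Work

Counter-based dynamic programming for statistical objectives was developed by Cano et al. (2024) and applied to fairness by Cano et al. (2025). The later survey of Cano, Henzinger and Kueffner (2025) uses the same recursion for cost-optimal enforcement with certainty. Their energy shields (2026) are lightweight, but give short-term fairness only with high probability. We know of no earlier improvement of Theorem 1 that keeps fairness on every run and comes arbitrarily close to the optimal cost.

Our steering rule is in the tradition of threshold policies for online allocation. Arlotto and Gurvich (2019), Vera and Banerjee (2021), and Banerjee and Freund (2025) obtain constant regret against a clairvoyant benchmark. Our unit-shift argument in App. A.3 adapts the compensated coupling of Vera and Banerjee. We couple with the optimal *online* strategy instead, which lets the error tend to zero. Our constraint is also a ratio with random denominators that must hold on every run.

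Exchanging expensive items for cheap ones in fixed integer proportions is classical for knapsack problems (Gilmore and Gomory 1966). The geometric tail in Lemma 7 is modeled on upcrossing inequalities (Dubins 1962).

## 6 Discussion and Future Work

**Scope.** Theorem 1 in its original form is exact and covers any property defined by counters. Our results allow an error in cost and cover DP and EqOpp with two groups. They do not cover disparate impact.

**Constants.** Our constants deteriorate near the exceptional distributions and as $\kappa$ decreases. We have not optimized them or run experiments. The endgame table is built once during the run, at time $T-L$.

**Open cases.** For irregular distributions, our bounds for additive error $\varepsilon$ remain polynomial in $T$. An example is a biased classifier with unit costs and equally frequent groups. For EqOpp with $\lambda^*>0$, we do not know whether polylogarithmic time suffices for every inverse polynomial error.

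## A Detailed Proofs

### A.1 Winning States

**Proof of Lemma 4.**

*Both counts at least $M$.* Use the *balancing rule*: help exactly when $S<\kappa$. One step moves $S$ by less than $\kappa$, weakly upwards if $S<\kappa$ and weakly downwards otherwise. So $S$ cannot jump over $[0,2\kappa]$ or leave it. Fair states are therefore winning, and under EqOpp no others are.

Under DP, it follows that a state with $S<0$ is winning exactly when helping everyone ends with $S\ge0$ on all continuations. The balancing rule then wins. If the final count of $a$ is $N$, helping everyone ends with
$$S=1+\kappa-\frac{n_a-h_a}{N}-\frac{n_b-h_b}{T-N}.$$
This is concave in $N$. It suffices to test the two continuations in which all remaining individuals belong to one group $g$.

In such a continuation, the fraction of $g$ is at most $t/T$ and the other fraction is at most $1$. So the test succeeds if $t\le\kappa T$. Moreover, $S$ rises by at least $(1-h_g/n_g)(T-t)/T$, and $S<0$ implies $1-h_g/n_g>\kappa$. This proves part 2. The case $S>2\kappa$ is symmetric, with declining in place of helping.

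*DP with a small count.* Call $(n,h)$ with $n<M$ viable if, for some $k$, the state with pairs $(T-M,k)$ and $(n,h)$ is winning. Call this state the *short game* and $k$ a *witness*. Viable successors exist by playing the short game.

The short game has at most $M$ steps and $O(1)$ terminal tests, each restricting $k$ to an interval. The least witness is $0$ or the rounded left endpoint of one of these intervals. So viability is decidable in $O(1)$ operations.

Viability is necessary, because the other group may arrive alone until its count is $T-M$.

For sufficiency, start with $t\le\xi T$. Keep both pairs viable until one group, say $a$, has count at least $M$. The time is still at most $\xi T$. If $n_b\ge M$, part 2 applies.

Otherwise take a witness $k$ for $b$, and put $\rho=k/(T-M)$. We may assume $\rho\in[\kappa/3,1-\kappa/3]$. Indeed, each terminal test bounds the rate of $a$ from below by at most $1-\kappa$ and from above by at least $\kappa$. For large $T$, moving $k$ to the nearest value in this range preserves every test that held.

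Decide on members of $b$ by feeding them to a winning strategy of the short game. Help a member of $a$ exactly when $h_a<\lceil\rho(n_a+1)\rceil$. Starting from count $n$, group $a$ reaches the path $h_a=\lceil\rho n_a\rceil$ by count $3n/\kappa+1$, and stays on it. While $n_b\le M$, this is no later than time $\kappa T$. There are two cases.

- If $n_a$ reaches $T-M$ first, the actual state equals the state of the short game. We continue with its strategy.
- Suppose $n_b$ reaches $M$ first. We claim that the state is winning, so that the balancing rule takes over. This is clear if $t\le\kappa T$. Otherwise $a$ is on its path and the short game has ended fairly, so $0\le S<2\kappa+1/n_a$.

  Only $S>2\kappa$ needs checking, and then $h_b/M>\kappa$. Decline everyone. If only members of $a$ arrive, their final rate is at most $\rho$, so $S$ ends at most $2\kappa$. If only members of $b$ arrive, $S$ falls by at least $\kappa/(M+1)$, which exceeds $1/n_a$ for large $T$. Both tests succeed.

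*EqOpp.* Let $W_m$ be the set of counter values from which fairness can be kept, now and for $m$ more counted individuals.

The points $1\pm\kappa-h/n$ with $1\le n\le M$ and $0\le h\le n$ cut $[0,1]$ into finitely many closed intervals. Call these intervals, and the sets $\{0\}$ and $\{1\}$, *cells*. Choose $N\ge M$ such that every interval is longer than $2/N$. A group with count at least $N$ can keep its rate $h/n$ in a cell forever, by always moving towards the midpoint.

Consider a state in $W_{M+1}$ with $n_a\ge N$ and $n_b<M$. If the rate of $a$ is $0$, $1$, or interior to a cell, feed a winning strategy only members of $b$. This gives a path for $b$ up to count $M$ that is fair against every rate in that cell.

If the rate is a cut point in $(0,1)$, first feed one member of $a$. The rate moves into the interior of an adjacent cell, and we obtain a path for that cell, which contains the original rate.

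In both cases, keep $a$ in the cell and $b$ on the path, and use the balancing rule once $n_b=M$. This keeps fairness forever.

Thus every state in $W_{M+1}$ with $n_a+n_b\ge2N$ can be kept fair forever. Hence so can every state in $W_{2N+M+1}$. A search of depth $\min\{T-t,\,2N+M+1\}$ decides whether a state is winning and finds a winning decision. ∎

### A.2 Steering

**Proof of Lemma 5.** For small $\eta$ we have $n_g\ge\nu_gt/2$. The quantity $S$ is bounded, and a step or a unit change moves it by $O(1/n_g)$. This gives (D1).

For a window $[s,t]$ of length $w$,
$$Z_t-Z_s=\sum_g\Big[\frac{t\,\Delta h_g}{n_g(t)}+\frac{h_g(s)}{n_g(s)}\cdot\frac{w\,n_g(s)-s\,\Delta n_g}{n_g(t)}\Big]-(1-\kappa)w .$$
Typicality and balance give $|w\,n_g(s)-s\,\Delta n_g|\le3\eta ws$ and $t/n_g(t)=1/\nu_g+O(\eta)$. Hence
$$Z_t-Z_s=\frac{\Delta h_a}{\nu_a}+\frac{\Delta h_b}{\nu_b}-(1-\kappa)w+O(\eta w),$$
with a constant independent of $\eta$.

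If exactly the types in $Q$ are helped, this equals $(\delta(Q)+O(\eta))w$. Each added or omitted help changes the main term by $1/\nu_g\le C_0$, in the corresponding direction. Taking $\eta$ small gives (D2) and (D3). ∎

**Proof of Lemma 6.** While $4\mu-Z>0$, the rule helps all of $A\cup B$. While either other choice of $f$ is positive, we have $Z>4\mu$, and the rule helps only $A$.

Suppose $f_t>0$, and let $[s,t]\subseteq[t_0,t]$ be the longest interval ending at $t$ on which $f$ is positive. Use (D2) or (D3) if $t-s\ge\ell$, and (D1) otherwise. This gives
$$f_t\le f_s-\gamma(t-s)+2C_0(\ell-1).$$
Either $s=t_0$ or $f_s\le C_0$, and the claim follows. ∎

We will use the following consequence.

**(∗)** *On typical inputs, steering from a good state never fires the guard. If $\delta(A)<0$, the state at time $t_1$ is central.*

For EqOpp, Lemma 6 gives $Z,\bar Z\ge2\mu$ throughout, and Lemma 4(2) applies. For DP, the states up to time $\kappa T$ are winning by Lemma 4(2). Each $f$ satisfies $f_L\le3L$, so $f_t\le\mu$ for $t\ge\kappa T$ when $C_2$ is large. These later states are therefore fair. For both properties, the bound $f_{t_1}\le\mu$ for $f=\pm(Z-4\mu)$ gives centrality.

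### A.3 The Endgame

Consider types $x,x'$ in different groups $g,g'$ with $\lambda(x)<\lambda(x')$. Choose positive integers $i,j$ such that $(i/\nu_g)/(j/\nu_{g'})$ lies in $(1,2)$ and is close enough to $1$ that
$$i\,u(x)<j\,u(x').$$
There are finitely many pairs of types. Let $K$ bound all these integers, and take $\eta$ so small that $i/n_g\ge j/n_{g'}$ in all $2\eta$-balanced states.

A *trade* adds $i$ helps in $g$ and removes $j$ helps in $g'$. It never lowers $Z$.

**Proof of Lemma 7.** For (+), let $P=\{x\}$ and let $Q$ be the set of more expensive types of the other group. For (−), let $P$ be the set of cheaper types of the other group and let $Q=\{x\}$. If either set is empty, there is nothing to prove. Take the trade $(i,j)$ for the most expensive type of $P$ and the cheapest type of $Q$.

Divide the run of $\pi$ into *rounds*. The first stage of a round lasts until $\pi$ has declined $i$ individuals of $P$. The second lasts until it has then helped $j$ individuals of $Q$. Let $R$ be the number of completed rounds.

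Fix $k$. A competing strategy simulates $\pi$ and copies it, except that it reverses these at most $i+j$ decisions in round $k+1$. The extra helps come first, so its $Z$ is never smaller than that of $\pi$. It is therefore feasible.

If that round is completed, the competitor saves at least a constant $c_1>0$. If the round starts but is not completed, the competitor loses at most $c_2=2K\max|u|$. Optimality of $\pi$ gives
$$c_1\Pr(R\ge k+1)\le c_2\Pr(R=k).$$
Thus $\Pr(R\ge k)\le(c_2/(c_1+c_2))^k$. For $k=\lfloor\omega(x)\ell/(3K)\rfloor$, this is negligible.

Call a step an *$x$-step* if it lies in a stage that waits for type $x$. This is determined before the input is drawn. So, except with negligible probability, the first $\ell$ of the $x$-steps, if there are that many, contain at least $\omega(x)\ell/2$ arrivals of $x$.

Before the first decision named in the lemma, each such arrival advances its stage. If $R<k$, there are at most $kK<\omega(x)\ell/2$ such advances. Hence fewer than $\ell$ of the $x$-steps precede that decision.

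Among the decisions that we must count, at most one occurs per $x$-step, and at most $K$ occur in each other stage. Their number is at most $\ell+kK\le2\ell$. ∎

For a state $s$, write $s\pm e_g$ for the state with $h_g$ changed by $\pm1$.

**Lemma 11 (Unit shifts).** *Let $x$ be a type of group $g$, and let both states mentioned be in the domain of $V$.*

- *(Up) If $\lambda(x)\le\lambda^*$ and $Z(s)\le6\mu$, then $V(s+e_g)\le V(s)-u(x)+\mathrm{negl}$.*
- *(Down) If $\lambda(x)\ge\lambda^*$ and $Z(s)\ge2\mu$, then $V(s-e_g)\le V(s)+u(x)+\mathrm{negl}$.*

**Proof.** Assume $V(s)<\infty$, and let $\pi$ be optimal from $s$. Exclude the negligible event that the last $L$ inputs are atypical or that a conclusion of Lemma 7 fails. It contributes only $\mathrm{negl}$ to expected costs. The strategies below are feasible on all continuations, including the excluded ones.

*(Up).* From $s+e_g$, copy $\pi$, but decline the first member of $g$ with price at least $\lambda(x)$ that $\pi$ helps. Before then our $Z$ is larger, and afterwards the states agree. We save at least $u(x)$ if such an individual exists.

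Suppose none exists. Then in group $g$, $\pi$ helps only types in $A$. By (+), it helps at most $2\ell$ members of the other group outside $A$. For $x=x^*$, this uses the fact that no other type has price $\lambda^*$. Now (D3) gives $Z_T\le6\mu-\gamma L+\mu<0$ for large $C_1$. This contradicts the feasibility of $\pi$.

*(Down).* From $s-e_g$, copy $\pi$, but help the first member of $g$ with price at most $\lambda(x)$ that $\pi$ declines. Afterwards the states agree.

If our $Z$ drops below $C_0$ before that, help everyone from then on. At that moment $Z\ge0$ by (D1), and $S<\kappa$ implies $h_a<n_a$. So further helping never lowers $S$, and the strategy is feasible.

Until the states agree, (−) shows that $\pi$ helps all but $2\ell$ individuals of $A\cup B$. By (D1) and (D2), its $Z$ stays at least $2\mu-\mu$. Ours then stays at least $\mu-C_0\ge C_0$, so the fallback is not used. Our extra cost is at most $u(x)$ if the states merge, and is $0<u(x)$ otherwise. ∎

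**Proof of Lemma 8.** Consider the expression
$$V(h_a,h_b)+u^*(h_a-h_a')+\psi(h_b-h_b').$$
We move $(h_a,h_b)$ to $(h_a',h_b')$ while increasing it by at most $\mathrm{negl}$ in total.

While $h_b-h_b'\ge K$, apply the trade for $x^*,x^+$. While $h_b-h_b'\le-K$, apply the trade for $x^-,x^*$. A trade does not increase $V$, since the same decisions remain feasible. It decreases the other two terms in total, by the choice of $i$ and $j$. Altogether $h_a$ changes by at most $2\sigma n_b\le4n_a$, so we stay in the domain of $V$.

Now $|h_b-h_b'|<K$. Move $h_a$ to $h_a'$ in unit steps. When moving upwards, $Z\le5\mu+KC_0\le6\mu$, so (Up) applies with $x^*$. When moving downwards, $Z\ge3\mu-KC_0\ge2\mu$, so (Down) applies with $x^*$.

Finally, move $h_b$ to $h_b'$, using (Up) with $x^-$ or (Down) with $x^+$. Here $Z\in[2\mu,6\mu]$. There are $O(T)$ unit steps, and each increases the expression by at most $\mathrm{negl}$. ∎

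### A.4 The Opening

**Proof of Lemma 9.** All total costs are $O(T)$, so atypical inputs contribute only $\mathrm{negl}$.

*Cost of a three-phase shield.* Suppose the state at time $L$ is good, and use (∗). If $\lambda^*=0$, the cost of steering does not depend on the opening, because $u=0$ on $B$.

If $\lambda^*>0$, steering reaches a central state $(h_a',h_b')$. It costs $u^*(h_a'-h_a)$ plus a term that depends only on the inputs. Applying Lemma 8 in both directions gives
$$u^*h_a'+V(h_a',h_b')=u^*H+V(H,h_b')\pm\mathrm{negl}.$$

So there is a number $c_T$, independent of $o$, such that the shield costs at most $c_T+J(o)+\mathrm{negl}$. The penalty $C_4T$ covers the states that are not good. If these have negligible probability, the shield costs $c_T+J(o)\pm\mathrm{negl}$.

It remains to find an opening that ends in a good state on typical inputs and whose shield $\pi'$ has negligible gap.

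*Construction.* Let $\pi$ be an optimal fair shield. For DP, copy $\pi$ until time $L$.

For EqOpp, copy $\pi$ until $t_0=\lceil8\mu/\kappa\rceil$, and continue to simulate it afterwards.

- If $Z<4\mu$, help whenever $\pi$ helps or the type is in $A\cup B$, until $Z\ge4\mu$.
- If $\bar Z<4\mu$, help only when $\pi$ helps and the type is in $A$, until $\bar Z\ge4\mu$.

Then steer until time $L$. Any decision that would lead to a losing state is replaced by the other decision.

On typical inputs no replacement occurs. In the first case, our $Z$ is at least that of $\pi$ and is below $4\mu+C_0$. So the state is fair and $\bar Z\ge4\mu$. By (D2), this stage takes $O(\ell)$ steps, and so ends before time $L$ for large $C_1$. The second case is symmetric, using (D3). Lemma 6 then keeps $Z,\bar Z\ge3\mu$, so the state at time $L$ is good.

*Comparison.* Consider typical inputs and any step before the endgame at which $\pi$ and $\pi'$ disagree. At that step, $\pi'$ helps a type in $A\cup B$ or declines a type outside $A$. Let $y,y'$ be the two decisions.

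If $\lambda^*=0$, then $u(y-y')\ge0$, so $\pi'$ costs no more than $\pi$.

If $\lambda^*>0$, then $u(y-y')\ge u^*(y-y')$ in group $a$, and $u(y-y')\ge\psi(y-y')$ in group $b$. Let $(h_a,h_b)$ and $(h_a',h_b')$ be the states of $\pi$ and $\pi'$ at time $t_1$. Since $\psi$ is subadditive, $\pi$ has paid at least
$$u^*(h_a-h_a')+\psi(h_b-h_b')$$
more than $\pi'$ by then. Its expected remaining cost is at least $V(h_a,h_b)$, and that of $\pi'$ equals $V(h_a',h_b')$. Lemma 8 completes the proof. ∎

**Proof of Lemma 10.** Condition on $\eta$-balanced counts $n'$, and put $\rho=n_a'/n_b'$. Regard $H$ as a function of $h=h_b'$, and write
$$u^*H(h)+V(H(h),h)=-u^*\rho h+F(h).$$
We first show
$$|F(\tilde h)-F(h)|=O(1+|\tilde h-h|L/T).\tag{1}$$

The sum $H(h)+\rho h$ varies by less than $1$. During the endgame, $n_a/n_b=\rho+O(L/T)$. So there is an integer $j\ge0$ with $j=O(1+|\tilde h-h|L/T)$ such that, under the same decisions, $(H(\tilde h)+j,\tilde h)$ always has at least the $Z$ of $(H(h),h)$.

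Applying (Down) $j$ times with $x^*$ gives $V(H(\tilde h),\tilde h)\le V(H(h),h)+O(j)$. Exchanging $h$ and $\tilde h$ proves (1).

Given $n'$, the variable $h_b'-h_b$ is binomial with $\Omega(T)$ trials. Its success probability lies in $(0,1)$ because $x^-$ and $x^+$ exist. Let $P$ be its mass function and $k_0$ a mode. Unimodality, Stirling's formula and summation by parts give
$$\sum_k|P(k-1)-P(k)|=2P(k_0)=O(T^{-1/2}),\qquad \sum_k|P(k-1)-P(k)|\,|k-k_0|=1 .$$
Increasing $h_b$ by one changes the conditional mean of $F$ by
$$\sum_k\big(P(k-1)-P(k)\big)\big(F(h_b+k)-F(h_b+k_0)\big).$$
By (1), this is $O(T^{-1/2}+L/T)$.

Finally, the counts $n'$ are unbalanced with probability $e^{-\Omega(T)}$. Also $\mathbb E|n_g'-\nu_gt_1|=O(\sqrt T+L)$. So the expectation of $\rho$ over balanced counts is $\sigma+O(T^{-1/2}+L/T)$. ∎

**Proof of Theorem 2.** If $\lambda^*=0$, then $G$ is explicit. Minimizing $J$ and applying Lemma 9 proves (a), which implies the other parts in this case. Now let $\lambda^*>0$.

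*(b)* Take $\varepsilon=1/T$, and optimize the opening with $-u^*(h_a+\sigma h_b)$ in place of $G_0$. By Lemma 10, the two differ by a function of $(n_a,n_b)$ plus $O(L/\sqrt T+L^2/T)$. No opening affects the counts. So the gap is $O(\log T/\sqrt T)$.

*(c)* In the expectation defining $G_0$, keep only the triples $(n_a',n_b',h_b')$ within $O(\sqrt{T\ell})$ of their means. The omitted mass is negligible. The means vary by $O(L)$ between opening states, so one set of triples serves all of them. It has $O((T\ell)^{p/2-1})$ elements, because $n_a'$ determines $n_b'$ under DP.

Computing $V$ takes $O(L^p)$ operations per triple. This dominates the summations for the $O(L^{p-2})$ relevant opening states. The multinomial weights come from tables of factorials and powers, built in time $O(T)$. Lemma 9 gives the claim.

*(d)* Under DP, all winning states at time $L$ are good. Reveal in advance the groups of the first $L$ individuals, which can only lower the minimum of $J$. Except with negligible probability, both counts at time $L$ are at least $M$.

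By Lemma 4(3), the problem then splits into two one-group problems. In each, a known number $N\ge M$ of i.i.d. types arrives, the pair $(n,h)$ must stay viable, and a terminal cost $\Phi(h)$ is paid. For group $a$, $\Phi(h)=-u^*h$. For group $b$, the increments of $\Phi$ are within $\tau=O(T^{-1/2}+L/T)$ of $-\sigma u^*$.

Let $U_n^\Phi$ be the value function on viable pairs. When both successors of $(n,h)$ are viable, the optimal decisions for a type with cost $u$ are determined by the sign of
$$u+U^\Phi_{n+1}(h+1)-U^\Phi_{n+1}(h).\tag{2}$$

We claim that if $\Phi-\Psi$ is nondecreasing, then so is $U_n^\Phi-U_n^\Psi$. Use backward induction, and fix $h<h'$ and the arriving type. Let $j$ be an optimal successor of $h$ for $\Psi$, and $j'$ an optimal successor of $h'$ for $\Phi$. Then $j\le h+1\le j'$.

Use $j$ from $h$ for $\Phi$, and $j'$ from $h'$ for $\Psi$. The immediate costs agree with the original ones. The induction hypothesis, averaged over the type, gives
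$$U_n^\Phi(h)+U_n^\Psi(h')\le U_n^\Phi(h')+U_n^\Psi(h),$$
which is the claim.

For $\Phi(h)=-yh$, the value function has slope $-y$ at every $n\ge M$. Consequently (2) does not depend on $N$, and the optimal decisions form a table of constant size. By the claim, (2) is monotone in $y$, so its sign changes at no more than two values of $y$.

Let $E$ collect these values for group $b$, over all entries of the table and all of the finitely many possible sets of viable pairs. This finite set depends only on $\kappa$ and the conditional distribution of types in group $b$.

Suppose $\sigma u^*\notin E$. For large $C_2$, the interval $[\sigma u^*-\tau,\sigma u^*+\tau]$ avoids $E$. By the claim, the true value of (2) lies between its values for the two endpoints of this interval. It therefore has the same sign as for $y=\sigma u^*$.

So the table with $y=u^*$ for group $a$ and the table with $y=\sigma u^*$ for group $b$ are optimal for every revealed sequence with both counts at least $M$. They do not use the revealed information, and they always keep the pairs viable. Thus they form an opening that minimizes $J$ up to $\mathrm{negl}$. Only the endgame remains to be computed, in time $O(\Lambda^4)$.

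Finally, fix the two conditional distributions. Then $E$ and $u^*>0$ have finitely many possibilities, so $\sigma u^*\in E$ for only finitely many $\nu_a$. By Fubini's theorem, these distributions form a null set. ∎

### A.5 Arbitrary Distributions

**Proof of Theorem 3(a).** Let $r=C\sqrt{T\Lambda}$ for a large constant $C$. If $T=O(\Lambda)$, Theorem 1 already meets the bound. Otherwise, all states with $|n_g-\nu_gt|\le r$ for both groups are tame, and so are their successors.

Run the exact recursion, with the nonnegative intervention costs, on these $O(T^3r^{p-3})$ states. Give a successor outside the region value $0$ if it is winning and $\infty$ otherwise. The resulting initial value is at most $\mathrm{OPT}$.

On leaving the region, use the strategy of Lemma 4. By Hoeffding's inequality, this adds at most $O(T^2)e^{-2C^2\Lambda}\le\varepsilon$ in expectation. ∎

**Proof of Theorem 3(b).** Theorem 2(a) covers $\lambda^*=0$. Let $\lambda^*>0$, let $T$ be large, and take $\ell=\lceil C_3\log T\rceil$. We construct a fair shield with $O(1)$ operations per input and gap $O(T^{-1/5})\,\mathrm{OPT}$. Using Theorem 1 instead when $T=O(\varepsilon^{-5})$ then proves the claim.

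The shield rejects everyone for $L$ steps. This costs $O(\ell)$ and gives the good state $Z=\bar Z=\kappa L$. It then steers, with the guard, until time $T$.

There is one exception. Under DP with $\delta(\{u\le0\})=0$, it helps exactly the types in $A$ from time $L$ until $T-m$, where $m=\lceil\ell\sqrt T\rceil$, and only then steers. The guard is active throughout.

Up to negligible probability, the inputs are typical and every set $Q$ of types occurs $\omega(Q)w+O(\sqrt{w\ell})$ times in every window of $w\ge\ell$ steps. We consider only such inputs. By (∗), the guard does not fire outside the exceptional case, which we check below.

*Case $\delta(\{u\le0\})<0$.* Put $Y_t=h_a/\nu_a+h_b/\nu_b-(1-\kappa)t$. Then $Y_t=Z_t+O(\sqrt{T\ell})$ for $t\ge\ell$. Every fair shield has $Y_T\ge-O(\sqrt{T\ell})$. It must therefore help $\Omega(T)$ individuals with $u>0$, so $\mathrm{OPT}=\Omega(T)$.

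Mark the quantities of our shield with primes. After its last time with $Z'<4\mu$, or after time $L$ if that is later, it helps only $A$, apart from one step. Since $\delta(A)\le0$, we get $Y_T'\le O(\sqrt{T\ell})$.

After time $L$, every disagreement with another shield satisfies $u(y-y')\ge\lambda^*(y-y')/\nu_g$. So we pay at most $\lambda^*(Y_T'-Y_T)+O(\ell)\le O(\sqrt{T\ell})$ more than any fair shield.

*Case $\delta(\{u\le0\})=0$.* Here $A=\{u\le0\}$ and $\lambda^*$ is the least positive price. Let $Z^0$ be the process $Z$ for the cost-free strategy that helps exactly $A$. Let $\beta_g$ be the conditional probability of $A$ in group $g$, so that $\beta_a+\beta_b=1-\kappa$. Let $D_g(t)$ be the number of members of $g$ in $A$ up to time $t$, minus $\beta_gn_g(t)$. For $t\ge\ell$,
$$Z_t^0=\sum_g\frac{t\,D_g(t)}{n_g(t)}=\sum_g\frac{D_g(t)}{\nu_g}+O(\ell).$$
Thus $Z_t^0=O(\sqrt{t\ell})$, and $Z^0$ varies by $O(\sqrt{m\ell})$ in the last $m$ steps.

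Put $X=\max\{0,-Z_T^0\}$ for DP, and $X=\max_{\ell\le t\le T}\max\{0,-Z_t^0\}$ for EqOpp. At least one $\beta_g$ lies in $(0,1)$. By the central limit theorem, $X\ge\sqrt T$ with probability bounded away from zero.

Let $N_t$ be the sum of $1/\nu_g$ over the individuals outside $A$ who are helped by time $t$. Any shield pays at least $\lambda^*N_T$ and satisfies
$$Z_t\le Z_t^0+\big(1+O(\sqrt{\ell/t})\big)N_t .$$
Fairness at time $t$ therefore forces $N_t\ge-Z_t^0-O(\ell)$. So every fair shield pays at least $\lambda^*X-O(\ell)$, and $\mathrm{OPT}=\Omega(\sqrt T)$.

We now check the guard under DP. Until time $T-m$, our shield has $|Z|=O(\sqrt{T\ell})$. By Lemma 6, it keeps $Z\ge-O(\sqrt{T\ell})$ and $\bar Z\ge0$ afterwards, and it has $Z\ge3\mu$ from time $T-m/2$ on. Since $\sqrt{T\ell}=o(m)$, Lemma 4(2) shows that all of its states are winning. The guard does not fire.

For both properties, our shield pays $\lambda^*N_T+O(\ell)$ and satisfies
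$$Z_t=Z_t^0+\sum_g\frac{t}{n_g(t)}N_{g,t}+O(\ell),$$
where $N_{g,t}$ counts its helps outside $A$ in group $g$.

If it gives no such help after time $L$, it pays $O(\ell)$. Otherwise, at the last such help, $Z_t\le4\mu+C_0$. This first gives $N_t=O(\sqrt{t\ell})$, and then $N_T=N_t\le-Z_t^0+O(\ell)$.

Hence our shield pays at most $\lambda^*X+O(\ell)$ under EqOpp. Under DP we have $t>T-m$, so it pays at most $\lambda^*X+O(\sqrt{m\ell})$. In both cases the gap is $O(T^{1/4}\log T)$, which is $O(T^{-1/5})\,\mathrm{OPT}$. ∎
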